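# Exact robust counterparts with small matrix inequalities for separable convex polynomial problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider multiobjective problems whose functions depend affinely on uncertain parameters and are separable convex polynomials in every scenario. We ask how large the linear matrix inequalities (LMIs) in an exact lifted description of the robust counterpart must be. If the uncertainty sets are compact and convex and have lifted descriptions by LMIs of order $k$, then order $k+1$ suffices, whatever the degree and the numbers of variables and parameters. This bound is sharp for every $k$. For ellipsoids we construct a description by second order cone constraints and polynomially many LMIs of order three. Second order cones alone fail already for a quartic over a disc. The proofs rest on a normal form for certificates of univariate nonnegativity with small blocks, and on the fact that integrating twice enlarges the blocks by at most one. We deduce exact relaxations and, under the Slater condition, optimality conditions for robust weak Pareto solutions.

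**Keywords** Robust optimization · Multiobjective optimization · Separable convex polynomial · Second order cone programming · Semidefinite extension degree

**Mathematics Subject Classification** 90C17 · 90C22 · 90C29 · 14P10

## 1 Introduction

The robust approach imposes an uncertain constraint for all parameter values in a prescribed set [5]. It is practical when the resulting semi-infinite constraint can be rewritten as a finite conic system. For SOS-convex polynomial data and standard uncertainty sets this can be done with linear matrix inequalities (LMIs), for scalar problems [14] and for multiobjective ones [7]. The order of these LMIs grows with the degree.

Tinh and Chuong [22] proved that second order cone (SOC) constraints are enough under ellipsoidal uncertainty if every scenario is first-order scaled diagonally dominant sum-of-squares convex (1st-SDSOS-convex) in the sense of [8]. Other SOC representable uncertainty sets are treated in [23]. This hypothesis is narrow. We check in Proposition 1 that it admits only affine functions plus nonnegative combinations of even powers of single variables, so that even $(x-1)^4$ is excluded. The natural class to try next consists of all separable convex polynomials. Without uncertainty these are SOC representable, by a theorem of Scheiderer [18]. We ask how much larger the blocks must be once the polynomial is uncertain.

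**Definition 1** (i) The *semidefinite extension degree* $\operatorname{sxdeg}K$ of a convex set $K$ [2] is the least $k\ge1$ such that $K$ is an affine image of the solution set of finitely many LMIs of order at most $k$. The SOC representable sets are those with $\operatorname{sxdeg}K\le2$.

(ii) A pair $(f,U)$ is *admissible* if $U\subset\mathbb R^s$ is nonempty, compact and convex, and
$$f(x,u)=\sum_{j=1}^n h_j(x_j,u),\qquad h_j(t,u)=p_j^0(t)+\sum_{i=1}^s u_i\,p_j^i(t),$$
where the $p_j^i$ are polynomials of degree at most $\eta$ and $h_j(\cdot,u)$ is convex for every $u\in U$. We take $s\ge1$ and $\eta\ge2$ even. The *worst-case function* is $F(x):=\max_{u\in U}f(x,u)$.

Given admissible pairs $(f_\zeta,U_\zeta)$, $\zeta=1,\dots,m+q$, we study the uncertain problem
$$\min_{x\in\mathbb R^n}\{(f_1(x,u_1),\dots,f_m(x,u_m))\mid f_\zeta(x,u_\zeta)\le0,\ \zeta>m\}\tag{U}$$
through its robust counterpart
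$$\min_{x\in\mathbb R^n}\{(F_1(x),\dots,F_m(x))\mid F_\zeta(x)\le0,\ \zeta>m\}.\tag{R}$$
The (weak) Pareto solutions of (R) are the *robust (weak) Pareto solutions* of (U).

Two bounds can be read off from the literature. By Jensen's inequality, $\operatorname{epi}F$ can be described through $U$ and the closed convex hulls of the curves $t\mapsto(t,p_j^0(t),\dots,p_j^s(t))$. These hulls have lifts of order $\eta/2+1$ by the classical moment description, and of order $\lfloor s/2\rfloor+2$ by Scheiderer's theorem on curves [19]. Hence
$$\operatorname{sxdeg}\operatorname{epi}F\le\max\big\{\operatorname{sxdeg}U,\ \min\{\eta/2+1,\ \lfloor s/2\rfloor+2\}\big\}.\tag{1}$$
This is the best bound we know of. For ellipsoids it gives order three when $\eta\le4$ or $s\le3$, and it is unbounded in general.

The paper makes three contributions. First, we show that every admissible pair satisfies
$$\operatorname{sxdeg}\operatorname{epi}F\le\operatorname{sxdeg}U+1,$$
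and that equality occurs for every finite value of $\operatorname{sxdeg}U$ (Theorem 4 and Corollary 1).

Second, when $U$ is an ellipsoid, we describe $\operatorname{epi}F$ by one SOC constraint and $O(ns^2\eta^4\log\eta)$ LMIs of order three, with an absolute implied constant (Theorem 4). Order three cannot be lowered in general (Example 1).

Third, we show that any convex set of nonnegative univariate polynomials that has a lift of order $k$ has certificates of order $k$ of one standard shape (Theorem 3). This yields an exact criterion for when the extra row and column are needed, for constraints that include a free uncertain linear term (Theorem 5).

Section 2 introduces the certificates, Sect. 3 proves that they exist, and Sect. 4 derives the robust counterparts. Section 5 applies them to (U).

Several tools are borrowed. The cones of Sect. 2 are variants of those of Averkov and Scheiderer [3]. Lemma 3 uses the extreme ray and Schur polynomial method of [3, 19]. We apply that method to the functions being squared, which is what removes $s$ from (1). The passage from lifts to sums of squares follows [12, 18]. Taylor's integral remainder and Jensen's inequality for pseudo-moments enter as in [13, 15]. The cells in Theorem 2 resemble those of [6]. Our lower bound is related to the obstructions of Fawzi [11] and Averkov [2], with the zeros made to coalesce.

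## 2 Banded conditions and Jensen's inequality

We use the following facts from [18, Lemma 1.4, Proposition 1.6, Corollary 1.9]. The class of convex sets with $\operatorname{sxdeg}\le k$ is closed under affine images and preimages, products, finite intersections and sums. If $K$ is in the class, then so is the cone of affine functions nonnegative on $K$. If $k\ge2$, so is the cone generated by $K$.

A polynomial is SDSOS if it is a sum of squares of polynomials with at most two terms [1]. A polynomial $d$ is 1st-SDSOS-convex if $D(x,y):=d(x)-d(y)-\nabla d(y)^T(x-y)$ is SDSOS. A link between a related notion and separability was suggested in [9].

**Proposition 1** *Every 1st-SDSOS-convex polynomial is an affine function plus a nonnegative combination of powers $x_j^{2e}$.*

*Proof* Give $x_j$ and $y_j$ the $j$th unit vector of $\mathbb Z^n$ as multidegree. If $d=\sum d_\alpha x^\alpha$, the part of $D$ of multidegree $\alpha$ is the remainder formed from $d_\alpha x^\alpha$ alone. Since $D(x,x)=0$, every square in an SDSOS decomposition of $D$ vanishes for $y=x$. Its two terms therefore have the same multidegree. So every homogeneous part of $D$ is a sum of squares, and every $d_\alpha x^\alpha$ is convex.

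If $x^\alpha$ involves at least two variables, then $d_\alpha x^\alpha$ vanishes on the coordinate axes. It is then nonpositive on their convex hull $\mathbb R^n$, hence constant, and $d_\alpha=0$. A nonzero convex term in one variable, of degree at least two, is an even power with positive coefficient. ∎

In particular, the model of [22] is a special case of (U).

Let $J=[a,b]\cap\mathbb R$ with $0\le a<b\le\infty$. Write $\mathcal P_d(J)$ for the polynomials in $\sigma$ of degree at most $d$ that are nonnegative on $J$. Write $\Sigma_k$ for the sums of squares of polynomials of degree less than $k$. The Markov–Lukács theorem (see [16]) states that
$$\mathcal P_{2k-1}(J)=\omega_1\Sigma_k+\omega_2\Sigma_k,\tag{2}$$
where $\omega_1=\sigma-a$, and $\omega_2=b-\sigma$ if $b<\infty$ and $\omega_2=1$ otherwise. Let $\mathcal B_k(J)$ be the cone of finite sums
$$\sum_{r\ge0}\sigma^rS_r(\sigma),\qquad S_r\in\mathcal P_{2k-1}(J).$$
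For $D\ge2k-1$, let $\mathcal B_{k,D}(J)$ be the subcone in which $r\le D-2k+1$. By (2), $\operatorname{sxdeg}\mathcal B_{k,D}(J)\le k$.

**Definition 2** A *cell* is a pair $(\phi,J)$, with $J$ as above and $\phi(\sigma)=c+\epsilon\sigma^N$ for some $c\in\mathbb R$, $\epsilon=\pm1$ and integer $N\ge1$. A *mesh* is a finite family of cells whose images $\phi(J)$ cover $\mathbb R$. A polynomial $h$ is *$k$-banded* on a cell if $h\circ\phi\in\mathcal B_k(J)$. It is $k$-banded on a mesh if this holds on every cell of the mesh.

Infinite expansions will appear in the proofs. Let $\mathcal O_J$ be the space of real Laurent series converging on the annulus $a<|\sigma|<b$, with the topology of locally uniform convergence. Let $\widehat{\mathcal B}_k(J)\subset\mathcal O_J$ be the closed convex cone generated by the products $\sigma^rS$ with $r\in\mathbb Z$ and $S\in\mathcal P_{2k-1}(J)$.

**Lemma 1** (Truncation) *If $h\in\widehat{\mathcal B}_k(J)$ is a polynomial and $D\ge\max\{\deg h,2k-1\}$, then $h\in\mathcal B_{k,D}(J)$.*

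*Proof* Take finite sums $h_\nu=\sum_{r\in\mathbb Z}\sigma^rS_{r,\nu}$, with $S_{r,\nu}\in\mathcal P_{2k-1}(J)$, converging to $h$. Since $0\le\sigma^rS_{r,\nu}\le h_\nu$ on $(a,b)$, each sequence $(S_{r,\nu})_\nu$ is bounded. Passing to a subsequence, we may assume that $S_{r,\nu}\to S_r$ for $-2k<r\le D$. Put $M=D-2k+1$ and
$$L_\nu=\sum_{r<0}\sigma^rS_{r,\nu},\qquad H_\nu=\sum_{r>M}\sigma^rS_{r,\nu}.$$

The terms of $L_\nu$ with negative exponent are those of $h_\nu$. By Cauchy's estimates, their sum tends to zero in $\mathcal O_J$. The other terms have exponents in $[0,2k-2]$ and depend only on the $S_{r,\nu}$ with $-2k<r<0$. Hence $L_\nu$ tends to some $L\in\mathcal P_{2k-1}(J)$.

Likewise, the terms of $H_\nu$ with exponent above $D$ are those of $h_\nu$, and their sum tends to zero. The other terms have exponents in $[M+1,D]$ and converge. Hence $H_\nu\to\sigma^MS$ with $S\in\mathcal P_{2k-1}(J)$. We obtain $h=L+\sum_{r=0}^M\sigma^rS_r+\sigma^MS$. ∎

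For a Laurent series $E=\sum E_d\sigma^d$ put
$$\|E\|_J:=\sum_d|E_d|\,\beta_d,\qquad\beta_d:=\sup_{a<\sigma<b}\sigma^d\in(0,\infty],$$
with $0\cdot\infty=0$. This norm is submultiplicative. Let $\mathcal U_\delta\subset\mathcal O_J$ be the closed convex cone generated by the series $\sigma^r(1+E)$ with $r\in\mathbb Z$ and $\|E\|_J\le\delta$.

**Lemma 2** *We have $\mathcal U_\delta\,\mathcal U_{\delta'}\subset\mathcal U_{(1+\delta)(1+\delta')-1}$ and $\mathcal P_{2k-2}(J)\,\mathcal U_1\subset\widehat{\mathcal B}_k(J)$.*

*Proof* The first inclusion follows from submultiplicativity. For the second it suffices to show that $1+E\in\widehat{\mathcal B}_1(J)$ when $\|E\|_J\le1$. Write
$$1+E=(1-\|E\|_J)+\sum_d|E_d|(\beta_d\pm\sigma^d).$$
Each $\beta_d\pm\sigma^d$ that occurs lies in $\widehat{\mathcal B}_1(J)$, because for $d\ge1$
$$b^d-\sigma^d=(b-\sigma)\sum_{i=0}^{d-1}b^{d-1-i}\sigma^i,\qquad a^{-d}-\sigma^{-d}=(\sigma-a)\sum_{i=0}^{d-1}a^{-1-i}\sigma^{i-d}.\qquad∎$$

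We next define the dual objects. Let $\Gamma$ be a mesh. For each cell $\gamma=(\phi,J)$ put $D_\gamma=\max\{N\eta,2k-1\}$, and consider linear functionals $L_\gamma$ on $\mathbb R[\sigma]_{D_\gamma}$ such that
$$\big(L_\gamma(\omega\,\sigma^{r+i+j})\big)_{i,j=0}^{k-1}\succeq0,\qquad\omega\in\{\omega_1,\omega_2\},\quad0\le r\le D_\gamma-2k+1.\tag{3}$$
Let $\mathcal M_k(\Gamma)$ be the set of resulting functionals $\ell(h)=\sum_\gamma L_\gamma(h\circ\phi_\gamma)$ on $\mathbb R[t]_\eta$. It is described by LMIs of order $k$ and contains the evaluation at every real point. By (2) and Lemma 1, its members are nonnegative on every polynomial in $\mathbb R[t]_\eta$ that is $k$-banded on $\Gamma$.

Write $R_yh(t):=h(t)-h(y)-h'(y)(t-y)$.

**Theorem 1** (Double integration and Jensen's inequality)

(i) *If a polynomial $h$ is nonnegative on $\phi(J)$ and $h''$ is $k$-banded on the cell $(\phi,J)$, then $h$ is $(k+1)$-banded on that cell.*

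(ii) *Let $\deg h\le\eta$ and let $h''$ be $k$-banded on a mesh $\Gamma$. Then every $R_yh$ is $(k+1)$-banded on $\Gamma$, and $\ell(h)\ge h(\ell(t))$ for all $\ell\in\mathcal M_{k+1}(\Gamma)$ with $\ell(1)=1$.*

*Proof* (i) The polynomial $h$ attains its minimum over $\phi(J)$ at some point $\phi(y)$, $y\in J$. Let $T$ be its tangent there. Then
$$T\circ\phi=h(\phi(y))+\epsilon h'(\phi(y))(\sigma-y)\sum_{i=0}^{N-1}\sigma^iy^{N-1-i}.$$
By first-order optimality, $\epsilon h'(\phi(y))(\sigma-y)\ge0$ on $J$. Thus $T\circ\phi\in\mathcal B_1(J)$.

Put $\xi=(1-\theta)y+\theta\sigma$. Taylor's formula, with the substitution $t=\phi(\xi)$, gives
$$(h-T)\circ\phi=(\sigma-y)^2\int_0^1N(1-\theta)\Big(\sum_{i=0}^{N-1}\sigma^i\xi^{2N-2-i}\Big)h''(\phi(\xi))\,d\theta.$$
For fixed $\theta$, the affine map $\sigma\mapsto\xi$ has nonnegative coefficients and sends $J$ into $J$. Substituting it preserves $\mathcal P_{2k-1}(J)$ and turns powers of $\sigma$ into polynomials with nonnegative coefficients. So the integrand lies in $\mathcal B_k(J)$. The integrand is also polynomial in $\theta$, so Gauss quadrature expresses the integral as a finite positive combination of its values. Finally, $(\sigma-y)^2\mathcal B_k(J)\subset\mathcal B_{k+1}(J)$.

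(ii) The polynomial $h$ is convex, so $R_yh\ge0$ and (i) applies to $R_yh$. For $y=\ell(t)$ we get $\ell(h)-h(y)=\ell(R_yh)\ge0$. ∎

## 3 Existence of meshes

It remains to find one mesh that serves the second derivatives of all scenarios at once. We start with balls, for which the construction is explicit.

**Theorem 2** (Ellipsoidal families) *Let $g_0,\dots,g_s\in\mathbb R[t]_\eta$, and suppose that $G_u:=g_0+\sum_iu_ig_i$ is nonnegative on $\mathbb R$ whenever $\|u\|\le1$. Then all these $G_u$ are $2$-banded on one mesh with $O(s^2\eta^3\log\eta)$ cells, each having $N=1$.*

*Proof* The hypothesis says that $g_0\ge\|(g_1,\dots,g_s)\|$ on $\mathbb R$. We may assume $g_0\ne0$. With $\Delta=g_0^2-\sum_{i\ge1}g_i^2\ge0$ we have
$$2G_u=\sum_{i=1}^sg_0\Big(\frac{g_i}{g_0}+u_i\Big)^2+\frac{\Delta}{g_0}+(1-\|u\|^2)g_0.\tag{4}$$
Let $Z$ consist of $0$ and the complex zeros of those polynomials among $g_0$, $\Delta$ and $g_i'g_0-g_ig_0'$ that are not identically zero. Then $|Z|=O(s\eta)$. Put $\Lambda=20\eta$. Call a cell with $N=1$ *clear* if
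$$|z-c|\le a/\Lambda\quad\text{or}\quad|z-c|\ge\Lambda b\qquad\text{for every }z\in Z.$$

*Step 1. A mesh of clear cells.* Let $X$ be the set of real parts of points of $Z$. Fix $c\in X$ and $\epsilon=\pm1$. Let $I$ be the interval of those $\sigma\ge0$ for which $c$ is a point of $X$ nearest to $c+\epsilon\sigma$. As $c$ and $\epsilon$ vary, the sets $c+\epsilon I$ cover $\mathbb R$.

Delete from $[0,\infty)$ the open intervals $(|z-c|/\Lambda,\ \Lambda|z-c|)$ for $z\in Z\setminus\{c\}$. At most $|Z|+1$ components remain, and each nondegenerate one gives a clear cell with centre $c$. The rest of $I$ lies in the closures of the deleted intervals. The part of $I$ in one such closure is covered by $O(\Lambda\log\Lambda)$ intervals $[\sigma_0,(1+1/\Lambda)\sigma_0]$ with $0<\sigma_0\in I$. Each of these corresponds to the cell with centre $c+\epsilon\sigma_0$, sign $\epsilon$ and $J=[0,\sigma_0/\Lambda]$. That cell is clear, since every point of $Z$ is at distance at least $\sigma_0$ from its centre.

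Altogether we have $O(|Z|^2\Lambda\log\Lambda)=O(s^2\eta^3\log\eta)$ cells. Fix one, and regard all functions of $t$ as functions of $\sigma$.

*Step 2. The rational functions in (4).* For $z\in Z$, clearness shows that $t-z$ is a constant multiple of $\sigma(1+\xi)$ or of $1+\xi$, where $\xi$ has complex coefficients and $\|\xi\|_J\le1/\Lambda$. Conjugate points fall under the same alternative. Each of $g_0$, $\Delta/g_0$ and $(g_i/g_0)'$ is zero or a constant times a product of at most $4\eta$ factors $(t-z)^{\pm1}$ with $z\in Z$. If nonzero, it therefore has the form
$$\kappa\sigma^{e-1}(1+E),\qquad\|E\|_J\le(1-1/\Lambda)^{-4\eta}-1\le\tfrac14,\tag{5}$$
with $\kappa\ne0$ and $E$ real and $e\in\mathbb Z$. In particular, $g_0$ and $\Delta/g_0$ lie in $\mathcal U_{1/4}$.

*Step 3. Divided differences.* Let $\rho=g_i/g_0$ be nonconstant, and write $d\rho/d\sigma$ in the form (5). Then $\rho$ is holomorphic on the annulus, and it is strictly monotone and bounded by $1$ on $(a,b)$. Extend it to $[a,b]\subset[0,\infty]$ by taking limits. We claim that for each $y\in[a,b]$
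$$\rho-\rho(y)=\pi_yw_y\quad\text{with a polynomial }\pi_y\text{ of degree at most }1\text{ and }w_y\in\mathcal U_{1/4}.\tag{6}$$

First let $y\in(a,b)$. For $d\in\mathbb Z$ put $\mu_d(\theta)=\sigma^{\lfloor d\theta\rfloor}y^{d-1-\lfloor d\theta\rfloor}$. Summing a geometric progression gives, for $d$ of either sign,
$$\frac{\sigma^d-y^d}{d(\sigma-y)}=\int_0^1\mu_d(\theta)\,d\theta\qquad(d\ne0).$$
The Laurent series of $d\rho/d\sigma$ has no term in $\sigma^{-1}$. Integrating it term by term, we find
$$\frac{\rho(\sigma)-\rho(y)}{\kappa(\sigma-y)}=\int_0^1\mu_e(\theta)(1+E^\theta)\,d\theta,\qquad E^\theta:=\sum_dE_d\,\frac{\mu_{e+d}(\theta)}{\mu_e(\theta)}.\tag{7}$$
Here $\mu_{e+d}/\mu_e=\sigma^\iota y^{d-\iota}$, where $\iota=\lfloor(e+d)\theta\rfloor-\lfloor e\theta\rfloor$ lies between $0$ and $d$. This monomial has norm at most $\beta_d$, so $\|E^\theta\|_J\le1/4$. As $\theta$ varies, $\mu_e(\theta)$ takes finitely many values, each a positive multiple of a power of $\sigma$. Hence (7) lies in $\mathcal U_{1/4}$, and (6) holds with $\pi_y=\kappa(\sigma-y)/(1+y)$.

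Now let $y$ tend to $a$ or to $b$. Then $\pi_y$ tends to a polynomial without zeros in the open annulus, so $w_y$ converges in $\mathcal O_J$. Since $\mathcal U_{1/4}$ is closed, (6) holds at the endpoints too.

*Step 4. Conclusion.* Choose $y\in[a,b]$ minimizing $|\rho(y)+u_i|$, and put $\alpha=\rho(y)+u_i$. Then $\alpha(\rho-\rho(y))\ge0$ on $(a,b)$. Since $w_y>0$ on $(a,b)\setminus\{y\}$, it follows that $\alpha\pi_y\ge0$ on $J$. Now
$$g_0(\rho+u_i)^2=\alpha^2g_0+2(\alpha\pi_y)\,w_yg_0+\pi_y^2\,w_y^2g_0.$$
Because $(5/4)^3<2$, Lemma 2 places all three terms in $\widehat{\mathcal B}_2(J)$. The remaining terms of (4), including those with $g_i/g_0$ constant, lie in $\mathcal U_{1/4}\subset\widehat{\mathcal B}_2(J)$. So $G_u\in\widehat{\mathcal B}_2(J)$, and Lemma 1 completes the proof. ∎

For general sets we need a substitute for Step 3.

**Lemma 3** (Squares from a space of dimension $k$) *Let $V$ be a real vector space of dimension at most $k$, consisting of real Laurent series that have finitely many negative powers and converge for small $\sigma\ne0$. For all sufficiently small $b>0$, every $g\in V$ satisfies $g^2\in\widehat{\mathcal B}_k([0,b])$.*

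*Proof* Multiplying $V$ by a power of $\sigma$, we may assume that it consists of power series. We may also assume $\dim V=k$. Choose a basis $v_i=\sigma^{e_i}+\cdots$ with orders $e_1>\dots>e_k$. Put $V_l=\operatorname{span}(v_1,\dots,v_l)$, which is the set of elements of order at least $e_l$.

*Step 1. A determinant.* For $l\le k$, the Cauchy–Binet and bialternant formulas [21, Sect. 7.15] give
$$\Phi_l(y_1,\dots,y_l):=\frac{\det(v_i(y_j))_{i,j\le l}}{\prod_{i<j}(y_i-y_j)}=\sum_\lambda c_\lambda\,\mathsf s_\lambda(y_1,\dots,y_l).$$
Here $\mathsf s_\lambda$ is a Schur polynomial, and $c_\lambda$ is the minor of the coefficient matrix of $v_1,\dots,v_l$ on the exponents $\lambda_j+l-j$. Let $\mu_j=e_j-l+j$. The echelon form of that matrix gives $c_\mu=1$, and $c_\lambda=0$ unless $\lambda\supseteq\mu$. Its entries grow at most geometrically, so $|c_\lambda|\le C^{|\lambda|-|\mu|}$ for a constant $C$, which we take to be the same for all $l$.

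Schur polynomials have nonnegative coefficients. By Pieri's rule, $\mathsf s_\mu\cdot(y_1+\dots+y_l)^d$ is a combination, with positive integer coefficients, of all $\mathsf s_\lambda$ with $\lambda\supseteq\mu$ and $|\lambda|=|\mu|+d$. Therefore each coefficient of $\Phi_l-\mathsf s_\mu$ is bounded in absolute value by the corresponding coefficient of $\mathsf s_\mu\Theta$, where
$$\Theta=\sum_{d\ge1}C^d(y_1+\dots+y_l)^d.$$
Let $b$ be smaller than the radii of convergence of the $v_i$, with $Ckb\le1/4$. Then $\Theta\le1/3$ on $[0,b]^l$, and so $\Phi_l>0$ on $(0,b]^l$.

Up to sign, $\Phi_l$ is the determinant of the divided differences $v_i[y_1,\dots,y_j]$, also at repeated nodes. Hence a nonzero element of $V_l$ has at most $l-1$ zeros in $(0,b]$, counted with multiplicity.

Next fix $y_2,\dots,y_l\in(0,b]$ and put $y_1=\sigma$. Write $\mathsf s_\mu=\sum P_r\sigma^r$ and $\Theta=\sum\Theta_d\sigma^d$. The coefficient of $\sigma^d$ in $\Phi_l-\mathsf s_\mu$ is $\tau_d$ times that in $\mathsf s_\mu\Theta$, for some $\tau_d\in[-1,1]$. Thus
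$$\Phi_l(\sigma,y_2,\dots,y_l)=\sum_rP_r\sigma^r\Big(1+\sum_d\tau_{r+d}\Theta_d\sigma^d\Big)\in\mathcal U_{1/3}.\tag{8}$$

*Step 2. Extreme rays.* Let $0\ne g\in V$. The cone $Q=\{h\in V\mid gh\ge0\text{ on }[0,b]\}$ is closed and pointed and contains $g$. So $g$ is a finite sum of generators $h_1,h_2,\dots$ of extreme rays of $Q$.

Let $h$ be one of them. Suppose that it has order $e_l$ at $0$ and $r$ zeros in $(0,b]$, counted with multiplicity. If $\tilde h\in V_l$ vanishes at these zeros with at least the same multiplicities, then $\tilde h/h$ is bounded on $(0,b]$. So $h\pm\delta\tilde h\in Q$ for small $\delta$, and $\tilde h\in\mathbb Rh$. This forces $l-r\le1$, whence $r=l-1$ by Step 1.

Call the zeros $y_2,\dots,y_l$. The function $\Phi_l(\sigma,y_2,\dots,y_l)\prod_{j\ge2}(\sigma-y_j)$ belongs to $V_l$. This is clear from the determinant when the $y_j$ are distinct, and follows by continuity otherwise. The function is nonzero and vanishes at the $y_j$, so it is a multiple of $h$. By (8), each generator can therefore be written as $h_i=\pi_iw_i$, where $\pi_i$ is a polynomial of degree at most $k-1$, and $w_i\in\mathcal U_{1/3}$ is positive on $(0,b]$.

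Since $g$ has finitely many zeros in $[0,b]$, we have $h_ih_j\ge0$ there. Hence $\pi_i\pi_j\in\mathcal P_{2k-2}([0,b])$. As $(4/3)^2<2$, Lemma 2 gives
$$g^2=\sum_{i,j}\pi_i\pi_j\,w_iw_j\in\widehat{\mathcal B}_k([0,b]).\qquad∎$$

**Theorem 3** (Normal form) *Let $K\subset\mathbb R[t]_\eta$ be a nonempty convex set of polynomials that are nonnegative on $\mathbb R$. If $\operatorname{sxdeg}K\le k$, then all members of $K$ are $k$-banded on one mesh. Conversely, the polynomials in $\mathbb R[t]_\eta$ that are $k$-banded on a given mesh form a cone of nonnegative polynomials with $\operatorname{sxdeg}\le k$.*

*Proof* The converse follows from Lemma 1 and (2).

For the first statement, write $K=\{G_v\mid A_\nu(v)\succeq0\text{ for all }\nu\}$, where $v\mapsto G_v$ is affine and the finitely many $A_\nu$ are affine pencils of order at most $k$. We may assume strict feasibility. Indeed, we can restrict $v$ to the affine hull of the feasible set and remove from each pencil its kernel at a relative interior point.

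For each $t$, the affine function $v\mapsto G_v(t)$ is nonnegative on the feasible set. Semidefinite duality gives $B_0(t)\ge0$ and $B_\nu(t)\succeq0$ with
$$G_v(t)=B_0(t)+\sum_\nu\langle A_\nu(v),B_\nu(t)\rangle\quad\text{for all }v.$$
These conditions are semialgebraic, so the $B_\nu$ can be chosen as semialgebraic functions of $t$ [10, Chap. 6]. For feasible $v$ we have $\langle A_\nu(v),B_\nu(t)\rangle=\|A_\nu(v)^{1/2}B_\nu(t)^{1/2}\|_F^2$. Each entry of this matrix product lies in the span of the entries of one column of $B_\nu^{1/2}$. We have thus found finitely many spaces of semialgebraic functions, each of dimension at most $k$, such that every $G\in K$ is a sum of squares of their members.

Fix $c\in\mathbb R$ and $\epsilon=\pm1$. By Puiseux's theorem (see [4]), there is an $N$ such that all these functions, evaluated at $c+\epsilon\sigma^N$, are convergent Laurent series with finitely many negative powers for small $\sigma>0$. Lemmas 3 and 1 give $b>0$ such that all of $K$ is $k$-banded on the cell $(c+\epsilon\sigma^N,[0,b])$.

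Near $\pm\infty$, apply the same argument at $t=\epsilon\sigma^{-N}$ and then replace $\sigma$ by $1/\sigma$. This substitution maps $\widehat{\mathcal B}_k([0,b])$ into $\widehat{\mathcal B}_k([1/b,\infty))$, because $\sigma^{2k-1}S(1/\sigma)\in\mathcal P_{2k-1}([1/b,\infty))$ for $S\in\mathcal P_{2k-1}([0,b])$. So all of $K$ is $k$-banded on the cell $(\epsilon\sigma^N,[1/b,\infty))$. By compactness of $[-\infty,\infty]$, finitely many of the cells found cover $\mathbb R$. ∎

## 4 Robust counterparts via small matrix inequalities

We can now prove the main result.

**Theorem 4** (Exact robust counterpart) *Let $(f,U)$ be admissible with $\operatorname{sxdeg}U\le k$.*

(i) *There are meshes $\Gamma_1,\dots,\Gamma_n$ such that $F(x)\le\tau$ if and only if the system*
$$\ell_j\in\mathcal M_{k+1}(\Gamma_j),\quad\ell_j(1)=1,\quad\ell_j(t)=x_j\qquad(j=1,\dots,n),\tag{9}$$
$$\sum_{j=1}^n\ell_j(p_j^0)+\sum_{i=1}^su_i\sum_{j=1}^n\ell_j(p_j^i)\le\tau\qquad\text{for all }u\in U\tag{10}$$
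*has a solution. In particular, $\operatorname{sxdeg}\operatorname{epi}F\le k+1$.*

(ii) *If $U$ is an ellipsoid, one can take $k=2$. The system can then be chosen to consist of linear equations, one SOC constraint and $O(ns^2\eta^4\log\eta)$ LMIs of order three, in $O(ns^2\eta^4\log\eta)$ variables.*

*Proof* (i) The set $\{h_j''(\cdot,u)\mid u\in U\}$ is an affine image of $U$ and consists of nonnegative polynomials. By Theorem 3, its members are $k$-banded on some mesh $\Gamma_j$.

If $F(x)\le\tau$, let $\ell_j$ be evaluation at $x_j$. Conversely, if (9) and (10) hold, Theorem 1(ii) gives
$$f(x,u)\le\sum_j\ell_j(h_j(\cdot,u))\le\tau\qquad\text{for all }u\in U.$$
Condition (9) has order $k+1$. Condition (10) says that an affine function of $u$ is nonnegative on $U$, so it has a lift of order $k$.

(ii) After an affine change of $u$, we may assume that $U$ is the unit ball. Then (10) reads $c_0+\|(c_1,\dots,c_s)\|\le\tau$, with $c_i=\sum_j\ell_j(p_j^i)$. Take the meshes from Theorem 2. Each cell contributes $O(\eta)$ variables and at most $2\eta$ of the LMIs (3). ∎

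To decide when the extra row and column are needed, we include a free uncertain linear term. Put
$$\mathcal E:=\{(x,w,\tau)\in\mathbb R^n\times\mathbb R^s\times\mathbb R\mid f(x,u)+u^Tw\le\tau\ \text{ for all }u\in U\}.$$
This is the worst-case epigraph of another admissible pair, so Theorem 4 applies to it.

**Theorem 5** (When order $k$ suffices) *Let $(f,U)$ be admissible with $\operatorname{sxdeg}U\le k$. Then $\operatorname{sxdeg}\mathcal E\le k$ if and only if, for each $j$, all the polynomials $R_yh_j(\cdot,u)$ with $y\in\mathbb R$ and $u\in U$ are $k$-banded on one mesh.*

*Proof* If such meshes exist, the proof of Theorem 1(ii) gives Jensen's inequality for the $h_j(\cdot,u)$ on $\mathcal M_k(\Gamma_j)$. Then (9) with $\mathcal M_k$, together with (10) with $u^Tw$ added on the left, describes $\mathcal E$ with order $k$.

Conversely, let $\operatorname{sxdeg}\mathcal E\le k$ and fix $j$. Setting the other coordinates of $x$ to zero and translating $(w,\tau)$ shows that
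$$\mathcal E_j=\{(t,w,\tau)\mid h_j(t,u)+u^Tw\le\tau\ \text{ for all }u\in U\}$$
has $\operatorname{sxdeg}\le k$. The same is then true of
$$K=\{h_j(t,u)-\alpha t-\beta\ \mid\ (u,\alpha,\beta)\in\mathbb R^{s+2},\ \ \tau-u^Tw-\alpha t-\beta\ge0\text{ on }\mathcal E_j\}.$$
For each $t$, the point with $w_i=-p_j^i(t)$ and $\tau=p_j^0(t)$ lies in $\mathcal E_j$. Hence all members of $K$ are nonnegative. By convexity, $K$ contains every $R_yh_j(\cdot,u)$ with $u\in U$. Theorem 3 supplies the mesh. ∎

**Corollary 1** (Sharpness) *For every $k\ge1$ there is an admissible pair of degree $2k$ with $\operatorname{sxdeg}U=k$ whose worst-case epigraph has semidefinite extension degree $k+1$.*

*Proof* We first note that
$$\text{on no cell are all the polynomials }(t-y)^{2k},\ y\in\mathbb R,\ k\text{-banded.}\tag{11}$$
Indeed, take $y=\phi(\sigma_0)$ with $a<\sigma_0<b$, and suppose that $(\phi(\sigma)-y)^{2k}=\sum\sigma^rS_r$. Each nonnegative summand then vanishes to order $2k$ at $\sigma_0$. Since $\deg S_r<2k$, all the $S_r$ are zero, which is absurd.

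Let $U$ be the set of coefficient vectors of the polynomials $G_u\in\Sigma_k$ with $\int_0^1G_u=1$. It is compact and convex, and $\operatorname{sxdeg}U\le k$. Put $f(t,u)=\int_0^t(t-v)G_u(v)\,dv$. If $G_u$ is a multiple of $(t-y)^{2k-2}$, then $R_yf(\cdot,u)$ is a positive multiple of $(t-y)^{2k}$. By (11) and Theorem 5, $\operatorname{sxdeg}\mathcal E>k$. Theorem 4 now forces $\operatorname{sxdeg}\mathcal E=k+1$ and $\operatorname{sxdeg}U=k$. ∎

**Example 1** (Second order cones do not suffice) Let $U$ be the unit disc and
$$f(t,u)=6t^2+t^4+u_1(6t^2-t^4)+4u_2t^3.$$
Then $f''(t,u)=12\,[\,1+t^2+u_1(1-t^2)+2u_2t\,]\ge0$ on $U$ by the Cauchy–Schwarz inequality. For $u=-(1-y^2,2y)/(1+y^2)$ we get $R_yf(t,u)=2(t-y)^4/(1+y^2)$. By (11) and Theorem 5, the epigraph of
$$(t,w_1,w_2)\longmapsto6t^2+t^4+\sqrt{(6t^2-t^4+w_1)^2+(4t^3+w_2)^2}$$
is not SOC representable, although the disc and every single scenario are. Thus, for this class of data, no choice of SOC relaxation can provide exact lifted robust counterparts like those in [22].

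**Remark 1** (i) By an affine substitution, Theorem 4 covers sums $\sum_jh_j(a_j^Tx+b_j,u)$ of uncertain convex ridge polynomials.

(ii) Let $P(t)$ be a symmetric $k\times k$ matrix polynomial with $P''(t)\succeq0$ for all $t$. Take $U=\{u\succeq0\mid\operatorname{tr}u=1\}$ and $f(t,u)=\langle u,P(t)\rangle$. The set $\{(t,Y)\mid Y\succeq P(t)\}$ is an affine preimage of $\mathcal E$, so it has a lift of order $k+1$ in every degree. For large degree, (1) gives only about $k^2/4$.

## 5 Finding robust efficient solutions via semidefinite relaxations

We return to (U) and assume that $\operatorname{sxdeg}U_\zeta\le k$ for all $\zeta$. Let $h_{\zeta j}$ be the components of $f_\zeta$, and let $\Gamma_{\zeta j}$ be the meshes constructed in the proof of Theorem 4. Denote by $\mathcal K$ the cone of all sums $\sum_{\zeta,j}H_{\zeta j}(x_j)$, where $H_{\zeta j}\in\mathbb R[t]_\eta$ is $(k+1)$-banded on $\Gamma_{\zeta j}$. This cone takes the place of the SDSOS cone in [22, Theorems 1 and 5].

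For $\nu\in\mathbb R^m_+\setminus\{0\}$, consider the relaxation
$$\min\Big\{\sum_{\zeta\le m}\nu_\zeta\tau_\zeta\ \Big|\ (x,\tau_\zeta)\text{ satisfies (9), (10) for }(f_\zeta,U_\zeta)\text{ for all }\zeta,\quad\tau_\zeta=0\text{ for }\zeta>m\Big\}.\tag{P$_\nu^*$}$$

**Theorem 6** (Conditions and relaxations of order $k+1$) *Let $\bar x$ be feasible for* (R).

(i) *Suppose that some $\hat x$ satisfies $F_\zeta(\hat x)<0$ for all $\zeta>m$. Then $\bar x$ is a robust weak Pareto solution if and only if there are $\lambda_\zeta\ge0$ and $u_\zeta\in U_\zeta$ with $\sum_{\zeta\le m}\lambda_\zeta=1$ and*
$$H:=\sum_{\zeta=1}^{m+q}\lambda_\zeta f_\zeta(\cdot,u_\zeta)-\sum_{\zeta=1}^m\lambda_\zeta F_\zeta(\bar x)\in\mathcal K.\tag{12}$$
*If (12) holds with $\lambda_1,\dots,\lambda_m>0$, then $\bar x$ is a robust Pareto solution.*

(ii) *Without any constraint qualification, $\bar x$ is a robust weak Pareto solution if and only if it is the $x$-part of an optimal solution of* (P$_\nu^*$) *for some $\nu$. If that $\nu$ is positive, then $\bar x$ is a robust Pareto solution.*

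*Both (12), in the variables $(\lambda_\zeta,\lambda_\zeta u_\zeta)$, and* (P$_\nu^*$) *can be written with LMIs of order $k+1$. For ellipsoids, SOC constraints and $O((m+q)ns^2\eta^4\log\eta)$ LMIs of order three suffice.*

*Proof* (i) Members of $\mathcal K$ are nonnegative. So (12) gives $\sum_{\zeta\le m}\lambda_\zeta(F_\zeta(x)-F_\zeta(\bar x))\ge0$ for all feasible $x$, which proves both sufficiency claims.

Now let $\bar x$ be a robust weak Pareto solution. We argue as in [22]. The alternative theorem [17, Theorem 21.1] and the Slater point $\hat x$ give $\lambda\ge0$ with $\sum_{\zeta\le m}\lambda_\zeta=1$ and
$$\sum_{\zeta=1}^{m+q}\lambda_\zeta F_\zeta(x)\ge\sum_{\zeta=1}^m\lambda_\zeta F_\zeta(\bar x)\qquad\text{for all }x\in\mathbb R^n.$$
The minimax theorem [20] then gives $u_\zeta\in U_\zeta$ for which $H\ge0$. Feasibility gives $H(\bar x)\le0$, so $H$ and $\nabla H$ vanish at $\bar x$. Therefore
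$$H(x)=\sum_{\zeta,j}\lambda_\zeta\,R_{\bar x_j}h_{\zeta j}(x_j,u_\zeta),$$
which lies in $\mathcal K$ by Theorem 1(ii).

(ii) By Theorem 4, the feasible set of (P$_\nu^*$) projects onto the set of pairs $(x,\tau)$ with $x$ feasible for (R) and $\tau_\zeta\ge F_\zeta(x)$ for $\zeta\le m$. The $x$-parts of its optimal solutions are thus the feasible minimizers of $\sum\nu_\zeta F_\zeta$. These are weak Pareto solutions, and Pareto solutions if $\nu$ is positive. Conversely, if $\bar x$ is a weak Pareto solution, the convex set of attainable $\tau$ misses $(F_\zeta(\bar x))_{\zeta\le m}-\operatorname{int}\mathbb R^m_+$. A separating hyperplane gives $\nu$.

Finally, $H$ is linear in the pairs $(\lambda_\zeta,\lambda_\zeta u_\zeta)$, which range over the cones generated by $\{1\}\times U_\zeta$. The statements on size follow from Lemma 1, (2) and Theorem 4. ∎

## 6 Conclusions

For separable convex polynomial scenarios with affine uncertainty, the robust counterpart needs blocks at most one larger than those needed for the compact convex uncertainty set, and the increase can be unavoidable. Under ellipsoidal uncertainty, the SOC conditions of [22] extend to all such data once LMIs of order three are allowed, and polynomially many of them suffice.

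The number of blocks has been bounded only for ellipsoids, since the mesh of Theorem 3 comes from a compactness argument. The ellipsoidal mesh is built from roots of explicit polynomials, so its data may be irrational, and we have not studied its conditioning. We also leave open whether the bound $\operatorname{sxdeg}U+1$ persists when the univariate components are semialgebraic functions rather than polynomials.
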